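# Causal Inference for Hidden Outcomes with Dependent and Incomplete Proxies: A Sharp Threshold for Root-$n$ Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome is seen only through biased proxies, existing influence function-based estimators of causal effects require conditionally independent proxies, several of which must be complete. For outcomes with finite support, we remove both requirements. The proxies may have unknown additive interactions of order up to $t$, and completeness is replaced by an inequality on their combined ranks. We construct an influence function and a multiply robust estimator with valid $\sqrt n$ confidence intervals, although the nuisance functions need not be identified. For a binary outcome and $t\ge1$, our condition is sharp. While $4t+3$ informative proxies identify the effect, $\sqrt n$ inference takes $6t+1$. With $6t$ or fewer, no estimator is uniformly $\sqrt n$-consistent over a Hölder class of any order.

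## 1 Introduction

Many outcomes of scientific interest are never recorded. The analyst instead has imperfect measurements, or proxies, such as diagnostic tests, questionnaire items or machine annotations. A literature going back to Kruskal (1977) recovers the joint law of hidden and observed variables (the full-data law) by decomposing the law of the proxies as a multi-way array.

Guo, Ghassami, Shpitser and Ogburn (2026a) develop an estimation theory on this basis. For an outcome with finite support and three proxies, their Theorems 4.1–4.3 give an influence function, multiple robustness and asymptotic normality. They require the proxies to be independent given the outcome, treatment and confounders, which fails when two raters share a source of error. They also require all three proxies to be complete. This fails whenever a proxy has fewer levels than the outcome, and it is more than their identification theorem asks.

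We extend all three theorems to dependent and incomplete proxies, and show that the extension is sharp for binary outcomes. Dependence is measured by an order $t$, with $t=0$ meaning conditional independence. The analyst need not know which proxies interact or how strongly.

| | Guo et al. (2026a) | Here, $t=0$ | Here, $t\ge1$ |
|---|---|---|---|
| Complete proxies required | 3 | none | none |
| Proxies used for a binary outcome | 3 | 3 | $6t+1$ (sharp) |
| Proxy models that may be misspecified | 1 | 1 | $2t$ |
| Rate conditions are placed on | latent quantities | latent quantities or an observed regression | latent quantities or an observed regression |

The main difficulty is that, under dependence, the measurement parameters are not identified and can jump between nearby laws. An expansion around their true value is therefore unavailable. We instead bound the bias directly by a power, greater than one, of the error in a regression of observed variables. The same jumps produce a gap between identification and estimation. For $t\ge2$ and between $4t+3$ and $6t$ proxies, the effect is identified but cannot be estimated uniformly at rate $\sqrt n$.

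## 2 Background

### 2.1 Directed Acyclic Graphs

Let $A$ be a binary treatment, $C$ observed confounders, $Y$ a hidden outcome and $X=(X_1,\dots,X_K)$ proxies with values in arbitrary measurable spaces. We observe independent copies of $O=(A,C,X)$. A graph consistent with our setting has edges $C\to A\to Y$ and $C\to Y$, and edges from $Y$, $A$ and $C$ into each proxy. It may also contain further hidden nodes pointing into several proxies, subject to Assumption 5 below.

### 2.2 Confounding Adjustment Formula

Write $\pi_a(C)=p(A=a\mid C)$ and $\mu_a(C)=\mathbb E[Y\mid A=a,C]$. For $a\in\{0,1\}$ we make the usual assumptions.

**Assumption 1 (Positivity).** $\pi_a(C)>0$.

**Assumption 2 (Consistency).** $Y=Y(a)$ on the event $A=a$.

**Assumption 3 (Conditional Ignorability).** $Y(a)$ is independent of $A$ given $C$.

Then $\psi_a=\mathbb E[Y(a)]=\mathbb E[\mu_a(C)]$, and the average treatment effect is $\psi=\psi_1-\psi_0$.

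### 2.3 Related Work

Under conditional independence, identification follows from Kruskal (1977) and Allman, Matias and Rhodes (2009). Lovitz and Petrov (2023) weaken Kruskal's condition to the inequality that we use when $t=0$.

Our estimator follows Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026a) in substituting a function of the proxies for the hidden variable. The closest later results are those of Guo et al. (2026b), who treat general functionals and several latent variables, and Egami and Shin (2026), who allow more than three proxies. Both retain conditional independence and use complete proxies or complete groups of proxies. Gassiat, Rousseau and Vernet (2018) estimate mixture weights efficiently under similar conditions, without covariates.

Our dependence model is additive in the sense of Bahadur (1961) and Darroch and Speed (1983). Models with pairwise covariances are common in diagnostic testing (Vacek, 1985), where Jones et al. (2010) study their identifiability. Lee and Gu (2026) consider latent classes with a different, graphical form of dependence. The algebraic tools we borrow are credited in Appendix A.

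## 3 Full-data Law Identification

Fix integers $t\ge0$ and $m\ge2$. The following assumptions are imposed for every $(a,c)$, which we often suppress.

**Assumption 4.** The support $\mathcal Y\subset\mathbb R$ of $Y$ given $(a,c)$ is known and has $R$ points, $2\le R<\infty$.

We use a common support to simplify notation. Finitely many known supports, varying with $(a,c)$, can be treated one at a time.

**Assumption 5 (Dependence of order $t$).** For each $y$ there are probability laws $F_{1y},\dots,F_{Ky}$, called *reference laws*, and finite signed measures $\nu_{Jy}$ on the range of $(X_j)_{j\in J}$, such that
$$P(X\in\cdot\mid y,a,c)=\sum_{J\subseteq\{1,\dots,K\},\ |J|\le t}\nu_{Jy}\otimes\bigotimes_{j\notin J}F_{jy}.$$

All of these objects are unknown and may vary with $(y,a,c)$. The case $t=0$ is conditional independence. For general $t$, each of the following departures from independence is allowed.

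1. An unknown set of at most $t$ proxies are arbitrarily dependent on one another.
2. Up to $t$ unknown disjoint pairs of proxies each share their own binary hidden cause.
3. The Bahadur expansion stops at order $t$. For $t=2$, every pair may be correlated.
4. In each unit, up to $t$ randomly chosen proxies are overwritten, independently of the clean values.

Reference laws need not be unique. In the second example, a pair has law $wF\otimes G+(1-w)F'\otimes G'$, and both $(F,G')$ and $(F',G)$ can serve.

For $S\subseteq\mathcal Y$, let $r_j(S)$ be the dimension of the span of $\{F_{jy}:y\in S\}$.

**Assumption 6 (Combined rank).** For some choice of reference laws in Assumption 5,
$$\sum_{j=1}^K\{r_j(S)-1\}\ \ge\ m|S|-1\qquad\text{for all }S\subseteq\mathcal Y\text{ with }|S|\ge2.\tag{1}$$

Call $X_j$ complete if $r_j(\mathcal Y)=R$. With complete proxies, (1) is equivalent to $K\ge2m-1$. It also holds for $mR-1$ binary proxies, each with $R$ distinct reference laws. For $m=2$, it holds with two complete proxies and a third whose laws are merely distinct, which is the identifying condition of Guo et al. (2026a). It holds as well for a five-level outcome with three four-level proxies in general position, none of which is complete.

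**Assumption 7 (Labels).** A known functional of $P(X\in\cdot\mid y,a,c)$ is strictly increasing in $y$.

**Theorem 3.1.** *Let $m\ge2t+2$. In the model defined by Assumptions 4–7, the law of $(A,Y,C,X)$ is identified.*

The proof is in Appendix B. For $t=0$, the result follows from Lovitz and Petrov (2023).

## 4 Estimation of Causal Effects

Throughout this section we take
$$m\ \ge\ m_0:=\max\{2t+2,\ 3t+1\},\qquad \kappa:=1+\frac{m-m_0+1}{2t+1}>1.\tag{2}$$
The setting of Guo et al. (2026a) has $t=0$, $K=3$ and $m=\kappa=2$.

### 4.1 Full-data and Observed-data Influence Functions

A mean-zero, square-integrable $\phi$ is an influence function for $\psi_a$ if $\frac{d}{d\epsilon}\psi_a(P_\epsilon)|_{\epsilon=0}=\mathbb E[\phi s]$ along every submodel that is differentiable in quadratic mean with score $s$. Were $Y$ observed, one could use the augmented inverse probability weighted function of Robins, Rotnitzky and Zhao (1994). We replace $Y$ in that function by an observed quantity $\Omega$:
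$$\phi_{\rm obs}(O;\psi_a,\eta)=\frac{\mathbb I(A=a)}{\pi_a(C)}\{\Omega(O;\mathbf M)-\mu_a(C)\}+\mu_a(C)-\psi_a.\tag{3}$$
Here $\eta=(\pi_a,\mu_a,\mathbf M)$, with $\mathbf M$ and $\Omega$ defined below.

### 4.2 Estimation Framework

For each proxy choose basis functions $q_j(X_j)\in\mathbb R^{N_j}$ with first entry $1$, and let $q(X)=\bigotimes_jq_j(X_j)$. We take these to be integrable under the measures in Assumption 5. Define
$$u_{jy}=\int q_j\,dF_{jy},\qquad \tau_y=\mathbb E[\mathbb I(Y=y)q(X)\mid a,c],\qquad \Gamma=\sum_y\tau_y=\mathbb E[q(X)\mid a,c].$$
Let $\mathbf M_j$ be the matrix with columns $u_{jy}$, and put $\mathbf M=(\mathbf M_1,\dots,\mathbf M_K)$ and $u_y=(u_{1y},\dots,u_{Ky})$. Note that $\Gamma$ is a regression of observed variables.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm under the law of $(A,C)$. The first entry of a vector or array is denoted by $\mathbf e(\cdot)$, so that $\mathbf e(\tau_y)=p(y\mid a,c)$. For $u=(u_1,\dots,u_K)$, let
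$$T_k(u)=\operatorname{span}\{v_1\otimes\dots\otimes v_K:\ v_j=u_j\text{ for all but at most }k\text{ indices }j\}.$$
Assumption 5 gives $\tau_y\in T_t(u_y)$.

Call $\vartheta=(\mathbf M,(\tau_y)_y)$ *admissible* if $\mathbf e(u_{jy})=1$, $\mathbf e(\tau_y)>0$, $\tau_y\in T_t(u_y)$, and (1) holds with $r_j(S)=\operatorname{rank}\{u_{jy}:y\in S\}$. Write $\Gamma(\vartheta)=\sum_y\tau_y$. Our regularity conditions are uniform versions of the earlier assumptions.

**Assumption 8.** There are a known compact set $\Theta$ of admissible points and a constant $B$ such that:

1. for some measurable choice of reference moments, $\vartheta(a,c)\in\Theta$ for all $(a,c)$;
2. two points of $\Theta$ with the same arrays $\tau_y$ up to order have them in the same order;
3. $\pi_a\ge1/B$ and $\mathbb E[|q(X)|^4\mid a,c]\le B$ for all $(a,c)$.

The second condition holds, for instance, if the conditional mean of a given basis function increases with $y$. Let $\mathcal M$ be the set of values of $\mathbf M$ on $\Theta$.

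Nuisance functions are fitted on an independent training sample, with $\hat\pi_a\in[1/B,1]$, $\hat\mu_a$ uniformly bounded and $\widehat{\mathbf M}(a,c)\in\mathcal M$. On an evaluation sample of size $n$, the estimator $\hat\psi_a$ solves $\mathbb P_n\phi_{\rm obs}(O;\hat\psi_a,\hat\eta)=0$. We set $\hat\sigma_a^2=\mathbb P_n\phi^2_{\rm obs}(O;\hat\psi_a,\hat\eta)$.

One way to fit the latent quantities is to take any regression estimator $\hat\Gamma$ and a measurable minimizer
$$\hat\vartheta(a,c)\in\arg\min_{\vartheta\in\Theta}|\Gamma(\vartheta)-\hat\Gamma(a,c)|.\tag{4}$$
This supplies $\widehat{\mathbf M}$ and $\hat\mu_a=\sum_yy\,\mathbf e(\hat\tau_y)$. When $t\ge1$, the resulting $\widehat{\mathbf M}$ need not converge.

### 4.3 Influence Function Construction

**Proposition 1.** *For each $\mathbf M\in\mathcal M$ there is a linear form $\theta_{\mathbf M}$, continuous in $\mathbf M$, such that*
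$$\theta_{\mathbf M}(\tau)=y\,\mathbf e(\tau)\qquad\text{for all }y\in\mathcal Y\text{ and }\tau\in T_{m-1}(u_y).\tag{5}$$

Appendix C gives an explicit solution. We define
$$\Omega(O;\mathbf M)=\theta_{\mathbf M(A,C)}(q(X)).$$
For $t=0$, (5) implies $\mathbb E[\Omega\mid Y,A,C,X_j]=Y$ for each $j$. This is the weight equation of Guo et al. (2026a), now solved without completeness.

*Example 1.* Let $t=0$, $m=2$ and $K=3$. Suppose that $\mathbf M_1$ and $\mathbf M_2$ are square and invertible, and that the means $v_y=\mathbb E[X_3\mid y,a,c]$ are distinct. The third proxy may be binary, whatever the size of $\mathcal Y$. With $h_j=\mathbf M_j^{-1}q_j(X_j)$, take
$$\Omega=\sum_{y}y\,h_{1y}h_{2y}+\sum_{y\ne y'}h_{1y}h_{2y'}\Big\{y+(y'-y)\frac{X_3-v_y}{v_{y'}-v_y}\Big\}.$$
Since $\sum_yh_{jy}=1$, integrating out any two proxies given $Y=y$ leaves $y$.

*Example 2.* Let $Y\in\{0,1\}$ and $K=2m-1$. Let $h_j$ be a linear function of $q_j(X_j)$ with mean $y$ under $F_{jy}$. Then (5) is solved by the majority polynomial
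$$\Omega=\sum_{|I|\ge m}\ \prod_{j\in I}h_j\prod_{j\notin I}(1-h_j).$$
For $m=2$, this is the three-proxy formula of Guo et al. (2026a).

Suppose the truth is $\vartheta$ and the weight is computed from $\mathbf M'$. We measure its bias by
$$\Delta(\vartheta,\mathbf M')=\sum_y|\theta_{\mathbf M'}(\tau_y)-y\,\mathbf e(\tau_y)|,$$
which is the mean of $|\mathbb E[\Omega\mid Y,a,c]-Y|$ given $(a,c)$.

**Proposition 2.** *Uniformly over $\vartheta,\vartheta'\in\Theta$:*

*(a)* $\ \Delta(\vartheta,\mathbf M')\lesssim\sum_y\sum_{|D|=m-t}\prod_{j\in D}|u_{jy}-u'_{jy}|$;

*(b)* $\ \max_y|\tau_y-\tau'_y|\lesssim|\Gamma(\vartheta)-\Gamma(\vartheta')|$;

*(c)* $\ \Delta(\vartheta,\mathbf M')\lesssim|\Gamma(\vartheta)-\Gamma(\vartheta')|^{\kappa}$.

The proof is in Appendix D. Part (c) is the key step. It shows that a fit which nearly reproduces the observed regression has bias of smaller order, even when $\mathbf M'$ is far from $\mathbf M$.

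**Theorem 4.1 (Observed-Data Influence Function).** *Consider the model defined by Assumptions 1–8, with fixed $\Theta$ and $B$ and with $m\ge m_0$. At every law in this model, and for every choice of $\mathbf M$ allowed by Assumption 8, (3) is an influence function for $\psi_a$.*

This theorem and the next two are proved in Appendix E.

### 4.4 Influence Function Properties

**Theorem 4.2 (Multiple Robustness).** *Let Assumptions 1–8 hold with $m\ge m_0$, and let $\|\hat\eta-\eta^*\|_2=o_p(1)$ for some fixed $\eta^*$. Then $\hat\psi_a$ is consistent if both of the following hold:*

*(i) $\pi_a^*=\pi_a$ or $\mu_a^*=\mu_a$;*

*(ii) for each $(y,a,c)$, $u^*_{jy}=u_{jy}$ for all but at most $m-t-1$ proxies.*

The misspecified proxies may differ across $(y,a,c)$, and the interactions $\nu_{Jy}$ do not enter (3). For $t=0$, $m=2$ and $K=3$, these conditions cover the six nuisance sets of Guo et al. (2026a).

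**Theorem 4.3 (Asymptotic Normality).** *Let Assumptions 1–8 hold with $m\ge m_0$. Suppose that*

*(i) $\|\hat\pi_a-\pi_a\|_2\,\|\hat\mu_a-\mu_a\|_2=o_p(n^{-1/2})$,*

*and that at least one of the following holds:*

*(ii) $\big\|\prod_{j\in D}|\widehat{\mathbf M}_j-\mathbf M_j|\big\|_1=o_p(n^{-1/2})$ for every set $D$ of $m-t$ proxies;*

*(ii′) $\widehat{\mathbf M}$ is given by (4), and $\|\hat\Gamma-\Gamma\|_\kappa=o_p(n^{-1/(2\kappa)})$.*

*Then $\hat\sigma_a=O_p(1)$ and*
$$\sqrt n\,(\hat\psi_a-\psi_a)/\hat\sigma_a\ \xrightarrow{d}\ \mathcal N(0,1).$$
*This also holds along any sequence of laws that satisfies the conditions with common $\Theta$ and $B$. At a fixed law, if in addition $\|\hat\eta-\eta\|_2=o_p(1)$, then $\sqrt n(\hat\psi_a-\psi_a)\xrightarrow{d}\mathcal N(0,\mathbb E[\phi_{\rm obs}^2])$.*

The same conclusions hold for $\hat\psi=\hat\psi_1-\hat\psi_0$, using the difference of the two influence functions.

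For $t=0$, $m=2$ and $K=3$, condition (ii) follows from the three proxy product conditions of Guo et al. (2026a) by the Cauchy–Schwarz inequality. Condition (ii′) then asks only for a regression error of $o_p(n^{-1/4})$. For $t\ge1$ and $m=3t+1$, it asks for $o_p(n^{-(2t+1)/(4t+4)})$, which is still slower than parametric. This relaxes to $o_p(n^{-1/4})$ at $m=5t+1$. By Proposition 2(b), the estimator $\hat\mu_a$ from (4) inherits the rate of $\hat\Gamma$.

## 5 Binary Data-Generating Processes: Sharpness

We now show that the right side of (1), at $m=m_0$, cannot in general be lowered even by one. For $t=0$ this is classical, since two binary proxies do not identify a binary outcome. For $t\ge1$, let $\mathcal P(K,t,s)$ be the class of full-data laws with the following properties.

- $C$ is uniform on $[0,1]^d$, $\pi_1=1/2$, $Y\in\{0,1\}$ and $X\in\{-1,1\}^K$.
- Assumption 5 holds with reference means in $[1/8,1/2]$ for $y=1$ and in $[-1/2,-1/8]$ for $y=0$.
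- $\mu_a\in[1/4,3/4]$ and $\mathbb E[X_1\mid Y=1,a,c]-\mathbb E[X_1\mid Y=0,a,c]\ge1/4$.
- Each map $c\mapsto p(y,x\mid a,c)$ has Hölder norm of order $s$ at most one.

This is a randomized trial in which the left side of (1) equals $K$. By Theorem 3.1, $\psi$ is identified when $K\ge4t+3$.

**Theorem 5.1.** *Let $t\ge1$ and $d\ge1$.*

*(a) Suppose $K\ge6t+1$ and $s>(2t+1)d/2$. Use the known propensity score, and apply (4) to a local polynomial regression fitted on $n$ training observations. Then $\hat\psi$ is $\sqrt n$-consistent and its Wald interval is asymptotically valid, uniformly over $\mathcal P(K,t,s)$.*

*(b) Suppose $K\le6t$. For every $s>0$ there is $c_1>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal P(K,t,s)}P\big(|\tilde\psi-\psi|\ge c_1n^{-2s/(4s+d)}\big)\ge\tfrac14,$$
*where the infimum is over all estimators based on $n$ observations. Moreover, the class contains a law at which $\psi$ has no influence function.*

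The proof is in Appendix F. Since $2s/(4s+d)<1/2$, no finite amount of smoothness makes up for the missing proxy. With $t=2$, for example, eleven proxies identify the effect, but thirteen are needed for uniform $\sqrt n$ inference.

## 6 Conclusion

Multiply robust $\sqrt n$ inference for a hidden outcome with finite support requires neither conditional independence nor complete proxies. A combined rank inequality suffices. For binary outcomes it gives the exact number of proxies needed, which exceeds the number needed for identification once $t\ge2$.

Several questions are left unresolved here. We do not treat continuous outcomes, and we do not claim that our estimator is efficient or that the smoothness requirement in Theorem 5.1(a) is minimal. Our lower bound concerns two outcome levels, so the inequalities in (1) for larger sets $S$ may admit improvement. Finally, (4) is a nonconvex problem in arrays whose size grows exponentially with $K$, and faster fitting procedures would be useful.

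## Appendix A: Algebraic Tools

**Coordinates.** Let $\mathbf e(u_j)=1$ and $\Pi_jv=v-\mathbf e(v)u_j$. Every array has a unique expansion
$$\tau=\sum_Ja_J\otimes\bigotimes_{j\notin J}u_j,\qquad a_J=\Big(\bigotimes_{j\in J}\Pi_j\otimes\bigotimes_{j\notin J}\mathbf e\Big)\tau\in\bigotimes_{j\in J}\ker\mathbf e,\tag{6}$$
with factors placed in their natural order. We have $\tau\in T_k(u)$ exactly when $a_J=0$ for all $|J|>k$. A tensor product of linear maps vanishes on $T_k(u)$ if at least $k+1$ of its factors annihilate the corresponding $u_j$.

**Exterior products.** Let $\mathcal V=\bigoplus_j\mathbb R^{N_j}$. We embed arrays in $\Lambda^K\mathcal V$ by $v_1\otimes\dots\otimes v_K\mapsto v_1\wedge\dots\wedge v_K$. Let $L(u)\subseteq\mathcal V$ be the $K$-dimensional span of $u_1,\dots,u_K$. Then $T_k(u)\subseteq\Lambda^{K-k}L(u)\wedge\Lambda^k\mathcal V$.

For a family of subspaces write $L_S=\sum_{i\in S}L_i$. With $L_y=L(u_y)$, inequality (1) reads
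$$\dim L_S\ge K+m|S|-1.\tag{7}$$
Taking $|S|=2$ shows that $K\ge2m-1$.

Given a basis $(\ell_i)$ of a subspace $L$, we can expand $\tau=\sum_I\ell_I\wedge v_I$, where $\ell_I=\bigwedge_{i\in I}\ell_i$ and each $v_I$ lies in the exterior algebra of a fixed complement of $L$. If $\dim L=K>k$ and $\tau\in\Lambda^K\mathcal V$, then
$$\tau\in\Lambda^{K-k}L\wedge\Lambda^k\mathcal V\iff\tau\wedge x_1\wedge\dots\wedge x_{k+1}=0\ \text{ for all }x_i\in L.\tag{8}$$
Indeed, each side says that $v_I=0$ whenever $|I|<K-k$.

We use two classical results about finitely many nonzero subspaces $L_i$ of a finite-dimensional real vector space.

- *Rado (1942).* If $\dim L_S\ge|S|$ for all $S$, there are linearly independent vectors $x_i\in L_i$.
- *Lovász (1977); see Raz and Wigderson (2019) for a full proof.* For a generic linear form $\xi$, the dimension of $\sum_{i\in S}(L_i\cap\ker\xi)$ is the minimum of $\sum_l(\dim L_{S_l}-1)$ over partitions of $S$ into nonempty sets $S_l$.

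Sivan (2026) also applies Lovász's formula to tensor decomposition. The case $L_0=0$ of Lemma 1 can alternatively be deduced from Hu and Xiao (2022). Lemma 2 is an analogue for product arrays of the Segre bound of Nagel and Trok (2020). We use both lemmas only as tools and include short proofs.

**Lemma 1.** *Let $0\ne\tau\in\Lambda^pL_0\wedge\Lambda^k\mathcal V$. Let $(L_i)_{i\in E}$ be a finite family with $\dim(L_0+L_S)-\dim L_0\ge|S|+k$ for all nonempty $S\subseteq E$. Then $\tau\wedge\bigwedge_{i\in E}x_i\ne0$ for some $x_i\in L_i$.*

*Proof.* First let $L_0=0$ and $p=0$, and use induction on $k$. The case $k=0$ is Rado's theorem. For $k\ge1$, choose $\xi$ generic, so that the contraction $\iota_\xi\tau$ is nonzero. By Lovász's formula, the subspaces $L_i'=L_i\cap\ker\xi$ satisfy $\dim L'_S\ge|S|+k-1$. By induction there are $x_i\in L_i'$ with
$$0\ne\iota_\xi\tau\wedge\textstyle\bigwedge_ix_i=\iota_\xi\big(\tau\wedge\bigwedge_ix_i\big).$$

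In general, expand $\tau=\sum_I\ell_I\wedge v_I$ in a basis of $L_0$, and choose an inclusion-minimal $I$ with $v_I\ne0$. Up to sign, $\ell_{I^c}\wedge\tau$ is the product of $v_I$ with the entire basis of $L_0$. Since $v_I$ has degree at most $k$, the first case applies to it in $\mathcal V/L_0$. This gives $\ell_{I^c}\wedge\tau\wedge\bigwedge_ix_i\ne0$. ∎

**Lemma 2.** *Under (7), the spaces $T_{m-1}(u_y)$, $y\in\mathcal Y$, are linearly independent.*

*Proof.* Suppose $\sum_y\rho_y=0$ with $\rho_y\in T_{m-1}(u_y)$ and $\rho_{y_0}\ne0$. Apply Lemma 1 to $\rho_{y_0}$, with $L_0=L_{y_0}$, $k=m-1$ and $m$ copies of every other $L_y$. Its hypothesis holds because $\dim(L_{y_0}+L_S)-K\ge m|S|+m-1$ for nonempty $S\subseteq\mathcal Y\setminus\{y_0\}$. By (8), the resulting exterior product annihilates every $\rho_y$ with $y\ne y_0$. It does not annihilate $\rho_{y_0}$, a contradiction. ∎

## Appendix B: Proof of Theorem 3.1

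**Lemma 3.** *Let $m\ge2t+2$. If $\vartheta$ and $\vartheta'$ are admissible and $\Gamma(\vartheta)=\Gamma(\vartheta')$, then $(\tau'_y)$ is a permutation of $(\tau_y)$.*

*Proof.* Put $g=t+1$. Let $E$ be the disjoint union of two copies of $\mathcal Y$. Attach $\rho_i=\tau_y$ and $L_i=L(u_y)$ to the first copy, and $\rho_i=-\tau_y'$ and $L_i=L(u_y')$ to the second. Thus $\sum_{i\in E}\rho_i=0$.

If $S\subseteq E$ has at least two elements in one copy, applying (7) to its larger part gives
$$\dim L_S\ge K+g|S|-1.\tag{9}$$
So a set of size at least two can violate (9) only if it is a pair with one element in each copy. Call such a violating pair *close*. If $i$ were close to two indices $i'$ and $i''$, then $\dim(L_{i'}+L_{i''})\le K+2(2g-2)$, contrary to (7). Hence $E$ is partitioned into close pairs and singletons.

Let $G$ be one of these blocks, and suppose that $\sigma=\sum_{i\in G}\rho_i\ne0$. We will find an exterior product $x$, containing $g$ vectors from each $L_i$ with $i\notin G$, such that $\sigma\wedge x\ne0$. This is a contradiction, because $\sigma=-\sum_{i\notin G}\rho_i$ is annihilated by $x$, by (8). Below, $S$ ranges over nonempty subsets of $E\setminus G$. The union of $S$ with any nonempty part of $G$ satisfies (9).

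*Case 1: $\sigma\in\Lambda^{K-t}L_i\wedge\Lambda^t\mathcal V$ for some $i\in G$.* This includes all singletons. By (9), $\dim(L_i+L_S)-K\ge g|S|+t$. Lemma 1, with $L_0=L_i$ and $g$ copies of each subspace outside $G$, provides $x$.

*Case 2: $G=\{i,i'\}$ and Case 1 fails.* Choose generic $z_1,\dots,z_g\in L_{i'}$, with exterior product $z$. By (8), $\sigma\wedge z=\rho_i\wedge z\ne0$. Put $L_0=L_i+\operatorname{span}(z_1,\dots,z_g)$. Then $\sigma\wedge z\in\Lambda^{K-t+g}L_0\wedge\Lambda^t\mathcal V$ and $\dim L_0\le K+g$. By genericity and (9),
$$\dim(L_0+L_S)=\min\{\dim(L_i+L_S)+g,\ \dim(L_i+L_{i'}+L_S)\}\ge K+g(|S|+2)-1.$$
Therefore $\dim(L_0+L_S)-\dim L_0\ge g|S|+t$, and Lemma 1 gives $\sigma\wedge z\wedge x\ne0$.

Every block thus sums to zero. Since each $\rho_i\ne0$, there are no singletons, and the close pairs give the permutation. ∎

*Proof of Theorem 3.1.* Take two full-data laws in the model with the same observed law, and fix $(a,c)$ at which their conditional laws of $X$ agree. For each $j$, the $2R$ reference laws span a finite-dimensional space of signed measures. Hence some finite partition of the range of $X_j$ separates the elements of that space.

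Let $q_j$ consist of $1$ and the indicators of all but one of the cells. All ranks are preserved, so Lemma 3 applies. The close pairs are determined by these ranks and do not change under refinement of the partitions. A single permutation therefore matches the measures $P(Y=y,X\in\cdot\mid a,c)$ on all measurable rectangles, and hence everywhere. By Assumption 7, it is the identity. ∎

## Appendix C: Proof of Proposition 1

Let $\mathbf G$ be the matrix with columns $w\otimes\bigotimes_{j\notin J}u_{jy}$, where $y\in\mathcal Y$, $|J|\le m-1$, and $w$ runs over the standard basis of $\bigotimes_{j\in J}\ker\mathbf e$. By (6), the columns for a given $y$ form a basis of $T_{m-1}(u_y)$. By Lemma 2, $\mathbf G$ has full column rank.

Let $\mathbf z$ have entry $y$ at the column indexed by $(y,J=\emptyset)$, and zeros elsewhere. Then (5) is the system $\mathbf G^\top\theta=\mathbf z$, which is solved by
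$$\theta_{\mathbf M}=\mathbf G(\mathbf G^\top\mathbf G)^{-1}\mathbf z.$$
This is continuous because $\mathbf G$ is polynomial in $\mathbf M$. ∎

On the compact set $\mathcal M$, the form $\theta_{\mathbf M}$ is bounded and the smallest singular value of $\mathbf G$ is bounded away from zero. In particular,
$$\max_y|\rho_y|\lesssim\Big|\sum_y\rho_y\Big|\qquad\text{for }\rho_y\in T_{m-1}(u_y),\ \mathbf M\in\mathcal M.\tag{10}$$

## Appendix D: Proof of Proposition 2

**Lemma 4.** *Let $u$, $u'$ and $\tau\in T_t(u)$ range over bounded sets, with $\mathbf e(u_j)=\mathbf e(u'_j)=1$ and $\mathbf e(\tau)$ bounded away from zero. Put $\delta_j=u_j-u_j'$ and $\varepsilon=\operatorname{dist}(\tau,T_t(u'))$. If $K\ge m\ge m_0$, then*
$$\operatorname{dist}(\tau,T_{m-1}(u'))\lesssim\min\Big\{\sum_{|D|=m-t}\prod_{j\in D}|\delta_j|,\ \ \varepsilon^\kappa\Big\}.$$

*Proof.* Expand $\tau$ around $u$ by (6), and substitute $u_j=u_j'+\delta_j$. Terms with fewer than $m-t$ factors $\delta_j$ lie in $T_{m-1}(u')$. The remaining terms give the first bound. We prove the second in two steps.

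*Step 1: at most $2t$ of the $\delta_j$ can be large.* Let $|D|=2t+1$, with $\delta_j\ne0$ for all $j\in D$. Write $\Pi_j'v=v-\mathbf e(v)u_j'$, and define the linear forms
$$h_j(v)=\langle\Pi'_jv,\delta_j\rangle/|\delta_j|^2,\qquad\bar h_j=\mathbf e-h_j.$$
Then $h_j(u_j')=0$ and $\bar h_j(u_j)=0$, and both forms have norm $\lesssim1/|\delta_j|$. Set
$$\lambda=\sum_{I\subseteq D,\ |I|\ge t+1}\ \bigotimes_{j\in I}h_j\otimes\bigotimes_{j\in D\setminus I}\bar h_j\otimes\bigotimes_{j\notin D}\mathbf e.$$
Each term has at least $t+1$ factors $h_j$, so $\lambda$ vanishes on $T_t(u')$. The form $\mathbf e-\lambda$ is the same sum over $|I|\le t$. Each of its terms has at least $t+1$ factors $\bar h_j$, so it vanishes on $T_t(u)$. Consequently
$$|\mathbf e(\tau)|=|\lambda(\tau)|\le|\lambda|\,\varepsilon\lesssim\varepsilon\Big/\prod_{j\in D}|\delta_j|.$$
Let $D_0$ index the $2t$ largest values of $|\delta_j|$, and put $\beta=\max_{j\notin D_0}|\delta_j|$. Applying the last display to the $2t+1$ largest values gives
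$$\beta\lesssim\varepsilon^{1/(2t+1)},\tag{11}$$
which is trivial if $\beta=0$.

*Step 2: a recurrence that avoids $D_0$.* Let $a_J$ be the coordinates (6) of $\tau$ around $u'$. Then $|a_J|\lesssim\varepsilon$ for $|J|>t$. We claim that
$$|a_J|\lesssim\varepsilon\,\beta^{\max\{|J|-m_0+1,\,0\}}\qquad\text{for }|J|>t.\tag{12}$$
This is already known for $|J|<m_0$. Let $|J|\ge m_0$. Since $m_0\ge3t+1$, we can choose $I\subseteq J\setminus D_0$ with $|I|=t+1$. Because $\Pi_ju_j=0$ and $\tau\in T_t(u)$,
$$\Big(\bigotimes_{j\in I}\Pi_j\otimes\bigotimes_{j\in J\setminus I}\Pi_j'\otimes\bigotimes_{j\notin J}\mathbf e\Big)\tau=0.$$
Substituting $\Pi_jv=\Pi'_jv-\mathbf e(v)\delta_j$ yields
$$a_J=-\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|}\Big(\bigotimes_{j\in I'}\delta_j\Big)\otimes a_{J\setminus I'}.$$
Here $|\delta_j|\le\beta$ for $j\in I$, and $|J\setminus I'|>t$ because $m_0\ge2t+2$. As $\beta$ is bounded, (12) follows by induction on $|J|$.

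Finally, by (11) and (12),
$$\operatorname{dist}(\tau,T_{m-1}(u'))\lesssim\sum_{|J|\ge m}|a_J|\lesssim\varepsilon\beta^{m-m_0+1}\lesssim\varepsilon^\kappa.\qquad∎$$

*Proof of Proposition 2.* The form $\theta_{\mathbf M'}-y\mathbf e$ is bounded and vanishes on $T_{m-1}(u_y')$. Hence
$$\Delta(\vartheta,\mathbf M')\lesssim\sum_y\operatorname{dist}(\tau_y,T_{m-1}(u'_y)).\tag{13}$$
Lemma 4 applies uniformly on the compact set $\Theta$, and its first bound gives (a).

For (b), let $\gamma=\max_y|\tau_y-\tau_y'|$, and let $\tilde\tau_y$ be the orthogonal projection of $\tau_y$ on $T_{m-1}(u_y')$. Since $\tau'_y\in T_t(u_y')$, Lemma 4 gives $|\tau_y-\tilde\tau_y|\lesssim\gamma^\kappa$. Applying (10) to $\tilde\tau_y-\tau_y'$, we obtain a constant $B_1$ with
$$\gamma\le B_1\{|\Gamma(\vartheta)-\Gamma(\vartheta')|+\gamma^\kappa\}.$$
This proves (b) when $\gamma\le\gamma_0:=(2B_1)^{-1/(\kappa-1)}$.

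The pairs in $\Theta^2$ with $\gamma\ge\gamma_0$ form a compact set. On this set $|\Gamma(\vartheta)-\Gamma(\vartheta')|$ never vanishes, by Lemma 3 and the second part of Assumption 8. It is therefore bounded away from zero, while $\gamma$ is bounded. This completes (b).

Finally, (13) gives $\Delta\lesssim\gamma^\kappa$, and (c) follows from (b). ∎

## Appendix E: Proofs of Theorems 4.1–4.3

Let $\eta'$ be a working value in the ranges allowed in Section 4.2. Iterated expectations give
$$\mathbb E\,\phi_{\rm obs}(O;\psi_a,\eta')=\mathbb E\Big[\frac{\mathbb I(A=a)}{\pi_a'}\{\Omega(O;\mathbf M')-Y\}\Big]+\mathbb E\Big[\frac{\pi_a-\pi_a'}{\pi_a'}(\mu_a-\mu_a')\Big].$$
Therefore
$$|\mathbb E\,\phi_{\rm obs}(O;\psi_a,\eta')|\lesssim\|\Delta(\vartheta,\mathbf M')\|_1+\|\pi_a'-\pi_a\|_2\|\mu_a'-\mu_a\|_2.\tag{14}$$
By Assumption 8, $\phi_{\rm obs}(O;\psi_a,\eta')$ has a uniformly bounded fourth moment.

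*Proof of Theorem 4.1.* Let $\phi$ denote (3) at $P_0$. By (14), it has mean zero. Let $P_\epsilon$ be a submodel of observed laws with densities $p_\epsilon$ and score $s$, so that $\int(\sqrt{p_\epsilon}-\sqrt{p_0})^2=O(\epsilon^2)$.

Write $w=(a,c)$. We have the identity
$$\sqrt{p_\epsilon(w)}\big\{\sqrt{p_\epsilon(x\mid w)}-\sqrt{p_0(x\mid w)}\big\}=\sqrt{p_\epsilon(w,x)}-\sqrt{p_0(w,x)}+\big\{\sqrt{p_0(w)}-\sqrt{p_\epsilon(w)}\big\}\sqrt{p_0(x\mid w)}.$$
Thus the squared Hellinger distance between the conditional laws of $X$ has $P_\epsilon$-mean $O(\epsilon^2)$. The Cauchy–Schwarz inequality and the moment bound then give $\mathbb E_\epsilon|\Gamma_\epsilon-\Gamma_0|^2=O(\epsilon^2)$. The same argument applies to $\pi_a$, and Proposition 2(b) transfers the bound to $\mu_a$.

Now apply (14) and Proposition 2(c), with $P_\epsilon$ as the truth and the nuisance functions of $P_0$ as working values. Since $\Gamma$ is bounded,
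$$\mathbb E_\epsilon\phi=\psi_a(P_\epsilon)-\psi_a(P_0)+O(|\epsilon|^{\min\{\kappa,2\}}).$$
On the other hand,
$$\frac{\mathbb E_\epsilon\phi}{\epsilon}=\int\frac{\sqrt{p_\epsilon}-\sqrt{p_0}}{\epsilon}\ \phi\,(\sqrt{p_\epsilon}+\sqrt{p_0})\longrightarrow\mathbb E_0[\phi s].$$
Indeed, the first factor tends to $s\sqrt{p_0}/2$ in $L^2$. The second tends to $2\phi\sqrt{p_0}$ in $L^2$, by truncating $\phi$ and using the fourth moment bound. Since $\kappa>1$, the theorem follows. ∎

*Proof of Theorem 4.2.* Given the training sample, $\hat\psi_a-\psi_a=\mathbb P_n\phi_{\rm obs}(O;\psi_a,\hat\eta)$ has variance $O(1/n)$ and mean bounded by (14). The second term of (14) tends to zero by (i). The bound in Proposition 2(a) is Lipschitz in $\mathbf M'$ and, by (ii), vanishes at $\mathbf M^*$. So the first term also tends to zero. ∎

*Proof of Theorem 4.3.* Under (ii), Proposition 2(a) gives $\|\Delta(\vartheta,\widehat{\mathbf M})\|_1=o_p(n^{-1/2})$. Under (ii′), we have $|\Gamma(\hat\vartheta)-\Gamma|\le2|\hat\Gamma-\Gamma|$ pointwise, and Proposition 2(c) gives the same conclusion. Condition on the training sample and put $\hat\phi=\phi_{\rm obs}(O;\psi_a,\hat\eta)$. By (i) and (14),
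$$\hat\psi_a-\psi_a=(\mathbb P_n-P)\hat\phi+o_p(n^{-1/2}).$$

We next bound $\sigma_n^2=\operatorname{Var}(\hat\phi)$ from below. The probabilities $p(y\mid a,c)$ are bounded away from zero on $\Theta$. Hence $\bar\Omega=\mathbb E[\Omega(O;\widehat{\mathbf M})\mid Y,A,C]$ is bounded, and $\mathbb E|\bar\Omega-Y|=\|\Delta\|_1=o_p(1)$. By the law of total variance,
$$\sigma_n^2\ge\mathbb E[\pi_a\operatorname{Var}(\bar\Omega\mid A=a,C)]=\mathbb E[\pi_a\operatorname{Var}(Y\mid A=a,C)]+o_p(1).$$
The leading term is bounded away from zero.

Because fourth moments are bounded, the Berry–Esseen theorem gives $\sqrt n(\mathbb P_n-P)\hat\phi/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. Chebyshev's inequality gives $\hat\sigma_a^2-\sigma_n^2=o_p(1)$. None of the constants depends on the law, so the argument also covers sequences of laws.

If $\|\hat\eta-\eta\|_2=o_p(1)$, uniform continuity of $\theta_{\mathbf M}$ gives $P(\hat\phi-\phi)^2=o_p(1)$. Then $(\mathbb P_n-P)(\hat\phi-\phi)=o_p(n^{-1/2})$, and the central limit theorem proves the last assertion. The proof for $\hat\psi$ is the same, with the variance bounds for the two arms added. ∎

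## Appendix F: Proof of Theorem 5.1

**Part (a).** Take $q_j=(1,X_j)^\top$ and $m=3t+1$, so that $\kappa=(2t+2)/(2t+1)$. Let $\Theta$ consist of the points generated by laws of $(Y,X)$ that meet the second and third conditions defining the class. These conditions are closed, by (6), so $\Theta$ is compact. Its points are admissible because $K\ge2m-1$, and the mean of $X_1$ fixes their order. Thus Assumption 8 holds.

For bounded responses and a uniform design, local polynomial regression attains $\|\hat\Gamma-\Gamma\|_\kappa=O_p(n^{-s/(2s+d)})$ uniformly over Hölder balls (Stone, 1982). This is $o_p(n^{-1/(2\kappa)})$ when $s>(2t+1)d/2$. Condition (i) is trivial, so Theorem 4.3 applies along every sequence of laws in the class.

**Part (b).** We construct laws with $K=6t$. For smaller $K$, discard proxies other than $X_1$. The constructed laws remain in the class and become no easier to distinguish.

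*Step 1: a law with many reference laws.* Let $f_r$ be the law on $\{-1,1\}$ with mean $r/4$, and put
$$Q=\tfrac12(f_1\otimes f_{-1}+f_{-1}\otimes f_1).$$
Under $Q$, both coordinates have mean zero and their product has mean $-1/16$. Centering them at $r/4$ and $1/(4r)$ therefore gives a product with mean zero. By (6), $Q\in T_1(f_r,f_{1/r})$, where we identify laws with their moment arrays.

Set $\alpha_{1/2}=\alpha_2=-4$ and $\alpha_1=9$. Comparing total mass, means and product moment shows that
$$\sum_{r\in\{1/2,1,2\}}\alpha_r\,f_{br}\otimes f_{b/r}=f_{-b}\otimes f_{-b},\qquad b=\pm1.\tag{15}$$

Split the proxies into three sets $J_{1},J_{-1},J_0$ of size $2t$, with $X_1$ in $J_0$. Split each of $J_{1}$ and $J_{-1}$ into $t$ pairs. Let $y_b=(1+b)/2$. Let $Q_b$ be the product of $Q$ on each pair in $J_b$ and $f_b$ on each other proxy. Define
$$G_0=\tfrac12\sum_b\delta_{y_b}\otimes Q_b,\qquad\bar Q=\tfrac12(Q_1+Q_{-1}),$$
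where $\delta_y$ is a point mass. The base law has $(Y,X)\sim G_0$, independently of $(A,C)$. All its cell probabilities are positive, and $\psi=0$.

*Step 2: perturbations that cancel in the observed law.* For $\mathbf r\in\{1/2,1,2\}^t$, put $\alpha_{\mathbf r}=\prod_i\alpha_{r_i}$, so that $\sum_{\mathbf r}\alpha_{\mathbf r}=1$. Let $H_{b,\mathbf r}$ be the product law with

- $f_{br_i}\otimes f_{b/r_i}$ on the $i$th pair in $J_b$,
- $f_b$ on each proxy in $J_{-b}$, and
- $f_1^{\otimes t}\otimes f_{-1}^{\otimes t}$ on $J_0$.

Take as reference laws the factors of $H_{b,\mathbf r}$ outside $J_0$, and $f_b$ on $J_0$. Their means lie in the interval required for class $y_b$. Both $Q_b$ and $H_{b,\mathbf r}$ lie in the corresponding space $T_t$, and so does every linear combination of them. Hence, for $\zeta=(b,\mathbf r)$ and all sufficiently small $|\epsilon|$,
$$G_{\zeta,\epsilon}=G_0+\epsilon\,b\,\alpha_{\mathbf r}(\delta_{y_b}\otimes H_{b,\mathbf r}-G_0)$$
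is a probability law meeting the second and third conditions of the class.

Under this law the mean of $Y$ is $1/2+\epsilon\alpha_{\mathbf r}/2$. The density of $X$ relative to $\bar Q$ is $1+\epsilon v_\zeta$, where $v_\zeta=b\alpha_{\mathbf r}(H_{b,\mathbf r}/\bar Q-1)$.

By (15), $\sum_{\mathbf r}\alpha_{\mathbf r}H_{b,\mathbf r}$ is the product of $f_{-1}$ on $J_1$, $f_1$ on $J_{-1}$ and the fixed law on $J_0$. It does not depend on $b$. For uniformly distributed $\zeta$, it follows that
$$\mathbb E_\zeta\,v_\zeta\equiv0,\qquad\text{whereas}\qquad\mathbb E_\zeta\,\alpha_{\mathbf r}=3^{-t}.\tag{16}$$

Using $G_{\zeta,\epsilon}$ in the treated arm and $G_0$ in the control arm gives submodels with scores $Av_\zeta(X)$ and derivatives $d\psi/d\epsilon=\alpha_{\mathbf r}/2$. By (16), the scores average to zero and the derivatives do not. So no influence function exists at the base law.

*Step 3: the minimax bound.* We use the standard mixture method (Ingster and Suslina, 2003), which Lepski, Nemirovski and Spokoiny (1999) apply to nonsmooth functionals. Let $1/h=\lceil n^{2/(4s+d)}\rceil$, and divide $[0,1]^d$ into cubes $c_l+[0,h]^d$. Fix a nonzero smooth $\varphi\ge0$ with compact support in $(0,1)^d$, and put
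$$g_l(c)=c_0h^s\varphi\{(c-c_l)/h\}.$$
Draw independent uniform indices $\zeta_l=(b_l,\mathbf r_l)$. On cube $l$, use $G_{\zeta_l,g_l(c)}$ in the treated arm and $G_0$ in the control arm. For small $c_0$, every such law belongs to $\mathcal P(K,t,s)$. By (16) and the law of large numbers,
$$\psi=\frac{c_0h^{s+d}}2\Big(\int\varphi\Big)\sum_l\alpha_{\mathbf r_l}=\frac{c_0h^s}{2\cdot3^t}\Big(\int\varphi\Big)\{1+o_p(1)\}.\tag{17}$$

One observation has likelihood ratio $1+A\sum_lg_l(C)v_{\zeta_l}(X)$ relative to the base law. Let $(\zeta'_l)$ be an independent copy of $(\zeta_l)$, and set
$$\xi_l=\tfrac12\Big(\int g_l^2\Big)\,\mathbb E_{\bar Q}[v_{\zeta_l}v_{\zeta_l'}].$$
These variables are independent, have mean zero by (16), and satisfy $|\xi_l|\lesssim c_0^2h^{2s+d}$. By Hoeffding's lemma, the chi-square divergence of the $n$-sample mixture from the base law satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_l\xi_l\Big)^n\le\prod_l\mathbb E\,e^{n\xi_l}\le\exp(B_2c_0^4n^2h^{4s+d})\le\exp(B_2c_0^4),$$
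where $B_2$ does not depend on $n$ or $c_0$. For small $c_0$, the total variation distance is thus at most $1/4$. Every test between the base law and the mixture then has error probabilities summing to at least $3/4$.

By (17), for small $c_1$ we have $\psi\ge2c_1n^{-2s/(4s+d)}$ with prior probability tending to one, while $\psi=0$ at the base law. Given any estimator, consider the test that rejects when $\tilde\psi\ge c_1n^{-2s/(4s+d)}$. The bound on its error probabilities shows that the supremum in the theorem is at least $3/8-o(1)$. ∎
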